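\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\def\Q{\mathcal Q}
\def\Nc{\mathcal N}
\def\F{\mathcal F}
\def\Lc{\mathcal L}
\def\Pc{\mathcal P}
\def\Cc{\mathcal C}
\def\Ac{\mathcal A}
\def\Bc{\mathcal B}
\def\Ec{\mathcal E}
\def\R{\mathbb R}
\def\av{\mathbb E}
\def\tr{\operatorname{tr}}
\def\Tr{\operatorname{Tr}}
\def\e{\mathrm e}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\T{\mathrm T}
\def\inner#1{\langle #1\rangle}

\begin{document}

\title{Optimal Dimension--Free Entropy Power and Brascamp--Lieb Inequalities for Even Fermionic States}
\author{Claude}
\date{Autonomous unpublished manuscript}
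\maketitle

\begin{abstract}
Let $D$ be the relative entropy to the tracial state of a finite fermion system. We prove that $\sqrt D$ is convex under beam--splitter mixing of independent even states, and that this is the best bound which does not involve the number of modes. More generally, for any finite family of unital Gaussian channels acting on independent even inputs, we bound every positively weighted sum of the output values of $D$ by every positively weighted sum of the input values. The constant is the largest eigenvalue of an explicit matrix. It is optimal, already for Gaussian inputs, when the channels are used at least twice or are number conserving.

\medskip
\noindent\textbf{Keywords:} Entropy Power, Brascamp--Lieb Inequalities, Fermionic Linear Optics, Parity Superselection.

\noindent\textbf{AMS Subject Classification:} 81P45, 46L53, 94A17
\end{abstract}

\tableofcontents

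\begin{notation}
The letters $V,W$ denote nonzero finite--dimensional real Hilbert spaces. For maps between them, $K^\T$ is the transpose, $\Tr$ the trace, and $\|K\|$, $\|K\|_2$ are the operator and Hilbert--Schmidt norms. The tracial state of a Clifford algebra is $\tr$. The binary entropy is $h$, and logarithms are natural.
\end{notation}

\section{Introduction}

Two families of inequalities govern the entropy of linear images of random vectors. The \emph{entropy power inequality} (EPI) \cite{Sh,St,Bl} states that
$$
\e^{2H(X+Y)/d}\geq\e^{2H(X)/d}+\e^{2H(Y)/d}
$$
for independent $X,Y$ in $\R^d$. The entropic \emph{Brascamp--Lieb inequalities} compare one vector with several of its images \cite{CC}. Anantharam, Jog and Nair \cite{AJN} united them in a single theorem, with several independent inputs, several outputs, and an optimal constant computed on Gaussians.

Much of this theory is available for \emph{bosons}. The quantity $\e^{S/n}$, where $S$ is the von Neumann entropy of $n$ modes, is concave at a beam splitter \cite{KS,DMG}. This bound is asymptotically attained by hot thermal states of different temperatures. Its exact refinement, the entropy photon--number inequality, was proven in \cite{OAI}. For bosonic Brascamp--Lieb inequalities see \cite{BSW,DT}.

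For \emph{fermions}, Aza and Barbosa \cite{AB} sought such inequalities as a tool for the capacities of fermionic linear optics, and stated the concavity of $\e^{S/n}$ for Gaussian inputs. The bosonic method meets two obstacles here. The entropy is bounded, so it cannot grow indefinitely under diffusion. Also, the Fisher information vanishes at the tracial state, so Stam's inequality in its usual form fails when one input is tracial. We use no result of \cite{AB}.

We work with the entropy deficit $D=n\ln2-S$. Lyu and Bu \cite{LB} showed that balanced self--convolution of an even state does not increase $D$; see also \cite{CSG}. Carlen and Lieb \cite[Theorem 5.1]{CL08} considered the restrictions $\rho_k$ of a state $\rho$ to subspaces of Majorana operators, with projections $\Pi_k$. They proved that
\begin{equation}\label{eq:CL}
\sum_kq_kD(\rho_k)\leq D(\rho)\ \text{ for all states}\quad\Longleftrightarrow\quad\sum_kq_k\Pi_k\leq1.
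\end{equation}
Here ``all states'' includes those which violate parity superselection.

We show that physical, that is \emph{even}, states obey stronger inequalities, and we find the optimal dimension--free ones. If independent even states meet at a beam splitter of transmissivity $\lambda$, then the output satisfies
\begin{equation}\label{eq:introEPI}
\sqrt{D(\rho_{\mathbf C})}\leq\lambda\sqrt{D(\rho_{\mathbf A})}+(1-\lambda)\sqrt{D(\rho_{\mathbf B})}.
\end{equation}
For every pair of values of $D(\rho_{\mathbf A})$ and $D(\rho_{\mathbf B})$, hot thermal states approach equality as $n\to\infty$. In this sense $\sqrt D$ plays for fermions the role which $\e^{S/n}$ plays for bosons.

Our main result, Theorem \ref{theo:main}, is a fermionic counterpart of the theorem of Anantharam, Jog and Nair. It allows any number of independent even inputs and of unital Gaussian output channels, and reduces the constant to an eigenvalue problem. The constant is optimal for two or more uses of the channels, and for one use if they are number conserving. Besides \eqref{eq:introEPI}, it shows that for even states the inequality in \eqref{eq:CL} holds under the weaker condition $\sum_kq_k\Pi_k\otimes\Pi_k\leq1$. The optimality of Gaussian states is not automatic: it fails for the fermionic entanglement of formation \cite{Ad}. That a second use lets Majorana operators pair across the copies is known from \cite{Br,Sa}.

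The proof maximizes a possible violation over the input states \emph{and over the channels}. At the maximum, the stationarity equations and data processing determine all the Fisher information matrices. These turn out to be too small for a logarithmic Sobolev inequality on even states, Lemma \ref{lemma:lsi}, whose constant is twice that of \cite{CL93,CM}. The study of extremizers in such inequalities goes back to Rothaus \cite{Ro}. The proof in \cite{OAI} also works at an extremizer, with the same metric and a similar regularization of the output, but for a fixed channel. Lemma \ref{lemma:local} is close in spirit to the classical pinning lemma \cite{Mo}.

We do not prove the exact $n$--dependent refinement of \eqref{eq:introEPI}, which would be the analogue of \cite{OAI}. The paper is arranged as follows:
\begin{itemize}
\item Section \ref{sec:frame} describes Clifford algebras, even states and Gaussian channels.
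\item Section \ref{sec:main} proves the main results from Lemmata \ref{lemma:fisher} and \ref{lemma:lsi}.
\item Section \ref{sec:tech} proves these two lemmata.
\item Appendix \ref{app} states the published results which we use.
\end{itemize}

\section{Mathematical Framework}\label{sec:frame}

\subsection{Clifford algebras}

The Clifford $C^*$--algebra $\Q(V)$ is generated by self--adjoint elements $R(v)$, linear in $v\in V$, with $\{R(v),R(w)\}=2\inner{v,w}$. Given an orthonormal basis $e_1,\dots,e_N$, write $R_j\doteq R(e_j)$, and let $R_S$ be the ordered product over $S\subset\{1,\dots,N\}$. The tracial state vanishes on $R_S$ for $S\neq\emptyset$. The $R_S$ are orthonormal for $\inner{A,B}\doteq\tr(A^*B)$, and they identify $\Q(V)$ with the complexified exterior algebra of $V$. An element is \emph{even} if it involves only sets of even size.

Let $\nabla_v$ be the contraction with $v$. It equals $\frac12[R(v),\cdot\,]$ on even elements and $\frac12\{R(v),\cdot\,\}$ on odd ones. Its adjoint $\nabla_v^*$ is the exterior product with $v$. Put $\nabla_j\doteq\nabla_{e_j}$. The number operator is $\Nc\doteq\sum_j\Nc_j$ with $\Nc_j\doteq\nabla_j^*\nabla_j$. Thus $\Nc R_S=|S|R_S$, and
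\begin{equation}\label{eq:Nj}
\Nc_jA=\tfrac12(A-R_jAR_j)\qquad\text{for even }A.
\end{equation}

\subsection{States and Gaussian channels}

A \emph{density} is an element $\rho\geq0$ with $\tr\rho=1$. We set
$$
D(\rho)\doteq\tr(\rho\ln\rho)\geq0.
$$
If $\dim V=2n$, this is $n\ln2$ minus the von Neumann entropy. If $V=\bigoplus_iV_i$, even densities $\rho_i\in\Q(V_i)$ commute, and their product describes \emph{independent} systems.

A linear map $K\colon V\to W$ induces the map $\Gamma(K)\doteq\bigoplus_r\wedge^rK$ from $\Q(V)$ to $\Q(W)$. It preserves parity, adjoints, the unit and the trace. From the definition, $\Gamma(KL)=\Gamma(K)\Gamma(L)$, $\Gamma(K)^*=\Gamma(K^\T)$, and
\begin{equation}\label{eq:inter}
\nabla_w\Gamma(K)=\Gamma(K)\nabla_{K^\T w},\qquad\frac{\dd}{\dd t}\Gamma(K+t\,wv^\T)\Big|_{t=0}=\nabla_w^*\Gamma(K)\nabla_v.
\end{equation}
If $K$ is an isometry, then $\Gamma(K)$ is a $^*$--embedding and $\Gamma(K^\T)$ is the restriction of states to the embedded subalgebra. Every contraction is an isometry followed by the transpose of one. Hence $\Gamma(K)$ is completely positive when $\|K\|\leq1$. These maps are the \emph{unital Gaussian channels}, cf.\ \cite{Br}: add modes in the tracial state, apply a Bogoliubov transformation, and discard modes.

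In particular, let $V_i=W=\R^{2n}$ and $\lambda_i\geq0$ with $\sum_i\lambda_i\leq1$. The output of the \emph{beam splitter} is
\begin{equation}\label{eq:bs}
\boxplus_\lambda(\rho_1,\dots,\rho_m)\doteq\Gamma(K)(\rho_1\cdots\rho_m),\qquad K(v_1,\dots,v_m)\doteq\sum_i\sqrt{\lambda_i}\,v_i.
\end{equation}

\section{Main results}\label{sec:main}

The \emph{Fisher information matrix} of an invertible even density $\rho\in\Q(V)$ is defined by
$$
\inner{v,J_\rho v'}\doteq\inner{\nabla_v\ln\rho,\nabla_{v'}\rho},\qquad v,v'\in V.
$$
It is real, symmetric and positive semidefinite, see \eqref{eq:gram}, and $\Tr J_\rho=\inner{\ln\rho,\Nc\rho}$.

\begin{definition}[Networks]
A network $\mathbf K$ consists of a space $V=\bigoplus_{i=1}^mV_i$, finitely many contractions $K_k\colon V\to W_k$, and weights $\alpha_i,q_k>0$. Its constant is
\begin{equation}\label{eq:const}
\Cc(\mathbf K)\doteq\max_{X=\bigoplus_iX_i\neq0}\ \frac{\sum_kq_k\|K_kXK_k^\T\|_2^2}{\sum_i\alpha_i\|X_i\|_2^2},
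\end{equation}
where $X_i$ is any real linear map of $V_i$. The network $\mathbf K^{(\ell)}$ of $\ell$ uses has inputs $V_i\otimes\R^\ell$, maps $K_k\otimes1$ and the same weights. We call $\mathbf K$ \emph{number conserving} if the $V_i$ and $W_k$ have orthogonal complex structures for which all $K_k$ are complex linear.
\end{definition}

The maximum in \eqref{eq:const} is attained at some $X\geq0$. Indeed, the polar decomposition and the Cauchy--Schwarz inequality give $\|KXK^\T\|_2^2\leq\|K|X|K^\T\|_2\|K|X^\T|K^\T\|_2$, so $|X|$ or $|X^\T|$ does at least as well as $X$.

\begin{theorem}[Fermionic Brascamp--Lieb--entropy power inequality]\label{theo:main}
For every network $\mathbf K$ and all even densities $\rho_i\in\Q(V_i)$,
\begin{equation}\label{eq:main}
\sum_kq_kD\big(\Gamma(K_k)(\rho_1\cdots\rho_m)\big)\leq\Cc(\mathbf K)\sum_i\alpha_iD(\rho_i).
\end{equation}
Moreover $\Cc(\mathbf K^{(\ell)})=\Cc(\mathbf K)$ for all $\ell$. If $\ell\geq2$, or if $\mathbf K$ is number conserving, then no smaller constant is valid for $\mathbf K^{(\ell)}$, even on Gaussian inputs.
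\end{theorem}

\begin{proof}
Let $\Pc$ be the projection of matrices on $V$ onto their block--diagonal part, and let $\alpha\doteq\bigoplus_i\alpha_i1_{V_i}$. Fix the spaces, the weights and $\delta,\varepsilon\in(0,1)$. The maps $K_k$ will vary.

\emph{i. A smooth version of the constant.} Give the tuples $Z=(Z_k)$ of symmetric matrices on the spaces $W_k$ the scalar product $\sum_kq_k\Tr(Z_kZ_k')$, and define
$$
(T_\delta Z)_k\doteq K_k\,\alpha^{-1}\Pc\Big(\sum_lq_lK_l^\T Z_lK_l\Big)K_k^\T+\delta\Big(\sum_lq_l\Tr Z_l\Big)1.
$$
This operator is self--adjoint and positive semidefinite. Let $c=c_\delta(\mathbf K)>0$ be its largest eigenvalue. The operator $T_0$ is the map $X\mapsto(K_kXK_k^\T)$ composed with its adjoint, where symmetric block--diagonal matrices carry the product $\Tr(\alpha XX')$. Hence $c\to\Cc(\mathbf K)$ as $\delta\to0$.

By (A3), $c$ is a simple eigenvalue, with a unit eigenvector $Z^0$ such that all $Z_k^0>0$. So $c$ is smooth in $\mathbf K$. Its gradient with respect to $K_k$ is $4q_kZ_k^0K_kX^0$, where $X^0\doteq\alpha^{-1}\Pc(\sum_lq_lK_l^\T Z_l^0K_l)$.

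\emph{ii. The maximization.} Put $\rho\doteq\rho_1\cdots\rho_m$ and
$$
\sigma_k\doteq(1-\varepsilon)\Gamma(K_k)\rho+\varepsilon,\qquad f\doteq\sum_kq_kD(\sigma_k),\qquad\Theta\doteq\frac fc-\sum_i\alpha_iD(\rho_i).
$$
By compactness, $\Theta$ has a maximum over all even densities $\rho_i$ and all contractions $K_k$. We show that $f=0$ there. Then $\Theta\leq0$ everywhere, and \eqref{eq:main} follows as $\delta,\varepsilon\to0$.

Suppose that $f>0$ at the maximum. Each $\rho_i$ is invertible. Otherwise, replacing it by $(1-t)\rho_i+t$ would lower $D(\rho_i)$ by an amount of order $t\ln(1/t)$, while $f$ would change by $O(t)$ because $\sigma_k\geq\varepsilon$. Set $Z\doteq2\sqrt f\,Z^0$ and $X\doteq2\sqrt f\,X^0/c$. Then, for some $\eta>0$,
\begin{equation}\label{eq:ZX}
Z_k=K_kXK_k^\T+\eta,\qquad c\,\alpha X=\Pc\Big(\sum_kq_kK_k^\T Z_kK_k\Big),\qquad\sum_kq_k\Tr Z_k^2=4f.
\end{equation}
The second identity gives $X\geq0$ and $\ker X\subset\ker K_k$. So the pseudo--inverse $X^+$ satisfies $XX^+K_k^\T=K_k^\T$.

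\emph{iii. Stationarity.} Let $G_k$ be the gradient of $D(\sigma_k)$ with respect to $K_k$. The gradient of $\Theta$ is $q_kB_k/c$, where $B_k\doteq G_k-Z_kK_kX$. Hence $K_k$ maximizes $\Tr(B_k^\T K)$ over the convex set of contractions $K$. If $B_k=\sum_rs_rw_rv_r^\T$ is a singular value decomposition with $s_r>0$, this forces $K_kv_r=w_r$ and $K_k^\T w_r=v_r$. With $E_k\doteq\sum_rs_rw_rw_r^\T$ we obtain
\begin{equation}\label{eq:G}
G_k=E_kK_k+Z_kK_kX,\qquad E_k\geq0,\qquad\operatorname{ran}E_k\subset L_k\doteq\ker(1-K_kK_k^\T).
\end{equation}
By Lemma \ref{lemma:fisher}(b), stationarity in the inputs gives $c\,\alpha J_\rho=\Pc(\sum_kq_kK_k^\T G_k)$. By Lemma \ref{lemma:fisher}(a), $J_{\sigma_k}=G_kK_k^\T$. Inserting \eqref{eq:ZX} and \eqref{eq:G},
\begin{equation}\label{eq:JJ}
J_{\sigma_k}=E_k+Z_k^2-\eta Z_k,\qquad J_\rho=X^2+F,\qquad F\doteq(c\,\alpha)^{-1}\Pc\Big(\sum_kq_kK_k^\T E_kK_k\Big)\geq0.
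\end{equation}

\emph{iv. The multipliers $E_k$ vanish.} Put $M_k\doteq K_kX^+K_k^\T$. For $u\in L_k$, apply Lemma \ref{lemma:fisher}(c) to $w=Z_k^{-1}u$ and $v=X^+K_k^\T u$. The three numbers $\inner{w,Z_k^2w}$, $\inner{w,Z_kK_kXv}$ and $\inner{v,X^2v}$ all equal $\|u\|^2$, so their contributions cancel. Dropping the term $-\eta\inner{w,Z_kw}$ leaves
\begin{equation}\label{eq:test}
0\leq\inner{w,E_kw}-2\inner{w,E_kM_ku}+\inner{v,Fv}.
\end{equation}
Let $u$ run through a basis of $L_k$ which is orthonormal for $\inner{\cdot,Z_k^{-1}\cdot}$, and put $U_k\doteq\sum_uuu^\T$. Then $U_k\leq Z_k$ and $U_kZ_k^{-1}E_k=E_k$. The first two terms of \eqref{eq:test} therefore sum to $\Tr(E_kZ_k^{-1})-2\Tr(E_kM_k)$. The matrix $X^+FX^+\geq0$ is block diagonal. So, by \eqref{eq:ZX}, the last terms summed also over $k$ with weights $q_k$ give
$$
\Tr\Big(X^+FX^+\sum_kq_kK_k^\T U_kK_k\Big)\leq\Tr(X^+FX^+c\,\alpha X)=\Tr(c\,\alpha FX^+)=\sum_kq_k\Tr(E_kM_k).
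$$
Consequently
\begin{equation}\label{eq:sign}
\sum_kq_k\Tr\big(E_k(Z_k^{-1}-M_k)\big)\geq0.
\end{equation}
On the other hand, for $0\neq u\in L_k$ and $w=Z_k^{-1}u$,
$$
2\inner{w,u}=2\inner{K_k^\T w,K_k^\T u}\leq\inner{w,K_kXK_k^\T w}+\inner{u,M_ku}<\inner{w,u}+\inner{u,M_ku},
$$
because $\eta>0$. So the form $Z_k^{-1}-M_k$ is negative definite on $L_k$, and \eqref{eq:sign} forces $E_k=0$ for all $k$.

Now \eqref{eq:ZX} and \eqref{eq:JJ} give $\sum_kq_k\Tr J_{\sigma_k}<4f$. Lemma \ref{lemma:lsi} gives $\sum_kq_k\Tr J_{\sigma_k}\geq4f$. This contradiction proves \eqref{eq:main}.

\emph{v. Optimality.} A matrix on $V\otimes\R^\ell$ consists of $\ell^2$ matrices on $V$, and both quadratic forms in \eqref{eq:const} add over them. Hence $\Cc(\mathbf K^{(\ell)})=\Cc(\mathbf K)$.

For real antisymmetric $A$ put $\widehat A\doteq\frac\ii2\sum_{j,l}A_{jl}R_jR_l$. Then $\tr\widehat A^{\,2}=\frac12\|A\|_2^2$ and $\Gamma(K)\widehat A=\widehat{KAK^\T}$. For the Gaussian inputs $\rho_i\propto\exp(t\widehat{A_i})$ and $A=\bigoplus_iA_i$, we get
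$$
D(\rho_i)=\tfrac14t^2\|A_i\|_2^2+O(t^3),\qquad D(\Gamma(K_k)\rho)=\tfrac14t^2\|K_kAK_k^\T\|_2^2+O(t^3).
$$
It thus suffices to find an antisymmetric maximizer of \eqref{eq:const}. Let $X\geq0$ be a maximizer for $\mathbf K$. If $\ell\geq2$, tensor it with a nonzero antisymmetric $\ell\times\ell$ matrix. In the number--conserving case let $I$ be the complex structure of $V$. Then $IXI^\T$ is a maximizer too. The maximizers are the nonzero elements of an eigenspace, so $X'\doteq X+IXI^\T$ is one. It commutes with $I$, and $X'I$ is an antisymmetric maximizer.
\end{proof}

\begin{theorem}[Optimal dimension--free entropy power inequality]\label{theo:epi}
For even densities $\rho_1,\dots,\rho_m$ on $n$ modes and $\lambda_i\geq0$ with $\sum_i\lambda_i\leq1$,
\begin{equation}\label{eq:epi}
\sqrt{D(\boxplus_\lambda(\rho_1,\dots,\rho_m))}\leq\sum_i\lambda_i\sqrt{D(\rho_i)}.
\end{equation}
For any prescribed values $D(\rho_i)=d_i\geq0$, the supremum of the left side over all $n$ and all even inputs equals the right side.
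\end{theorem}

\begin{proof}
Use the single output \eqref{eq:bs} with weight one. Here $KXK^\T=\sum_i\lambda_iX_i$, so $\Cc=\sum_i\lambda_i^2/\alpha_i$. Choose $\alpha_i=\lambda_i/\sqrt{D(\rho_i)}$, passing to a limit if a numerator or denominator vanishes. This gives \eqref{eq:epi}.

The thermal density $\prod_{j=1}^n(1+t\,\ii R_{2j-1}R_{2j})$ has $D=n\varphi(t)$, where $\varphi(t)\doteq\ln2-h(\frac{1+t}2)=\frac12t^2+O(t^4)$. Thermal inputs with parameters $t_i$ give the thermal output with parameter $\sum_i\lambda_it_i$. Choose $t_i\geq0$ with $n\varphi(t_i)=d_i$ and let $n\to\infty$.
\end{proof}

\begin{remark}
Evenness is necessary. The inputs $1+tR_1$ and $1$ give the output $1+\sqrt{\lambda_1}\,tR_1$, which violates \eqref{eq:epi} for $0<\lambda_1<1$ and small $t$. When $\sum_i\lambda_i=1$, \eqref{eq:epi} implies the concavity of $S$. It also implies the concavity of $\e^{S/n}$ for inputs with $D(\rho_i)\leq n/2$, since $\e^{-x^2}$ is decreasing and concave on $[0,1/\sqrt2]$.
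\end{remark}

\begin{corollary}[Brascamp--Lieb inequality for even observables]
Let $K_k\colon V\to W_k$ be contractions, $P_k\doteq K_k^\T K_k$ and $q_k>0$. If $\sum_kq_kP_k\otimes P_k\leq1$, then all even self--adjoint $H_k\in\Q(W_k)$ satisfy
$$
\tr\exp\Big(\sum_kq_k\Gamma(K_k^\T)H_k\Big)\leq\prod_k\big(\tr\e^{H_k}\big)^{q_k}.
$$
\end{corollary}

\begin{proof}
With one input of weight one, $\Cc=\|\sum_kq_kP_k\otimes P_k\|\leq1$. Let $\rho$ be the normalized exponential on the left, and $\sigma_k=\Gamma(K_k)\rho$. The logarithm of the left side is $\sum_kq_k\tr(\sigma_kH_k)-D(\rho)$. Apply \eqref{eq:main} and the Gibbs inequality $\tr(\sigma_kH_k)-D(\sigma_k)\leq\ln\tr\e^{H_k}$.
\end{proof}

For example, take two subspaces with $\|\Pi_1\Pi_2\|=\cos\vartheta$ and weights $1/p,1/q$, where $p,q\geq1$. Condition \eqref{eq:CL} reads $(p-1)(q-1)\geq\cos^2\vartheta$. For even states $(p-1)(q-1)\geq\cos^4\vartheta$ suffices.

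\begin{corollary}[Capacity with an arbitrary even environment]
Let $\sigma$ be an even density on $n$ modes and $\lambda\in[0,1]$. Use the channel $\rho\mapsto\boxplus_{(\lambda,1-\lambda)}(\rho,\sigma)$ with independent copies of $\sigma$ and with even codewords, possibly entangled across the uses. Its classical capacity is at most
$$
\Big(\lambda\sqrt{n\ln2}+(1-\lambda)\sqrt{D(\sigma)}\Big)^2\quad\text{nats per use}.
$$
\end{corollary}

\begin{proof}
The Holevo information of $\ell$ uses is at most the largest output value of $D$. Apply \eqref{eq:epi} to a codeword, which has $D\leq\ell n\ln2$, and to the environment, which has $D=\ell D(\sigma)$. The inequalities of Holevo and Fano finish the proof.
\end{proof}

\section{Technical results}\label{sec:tech}

\subsection{Gaussian channels and Fisher information}

For an invertible density $\rho$ let $\inner{A,B}_\rho\doteq\int_0^1\tr(A^*\rho^tB\rho^{1-t})\dd t$. We have $[R,\rho]=\int_0^1\rho^t[R,\ln\rho]\rho^{1-t}\dd t$. Hence, for even $\rho$,
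\begin{equation}\label{eq:gram}
\inner{A,\nabla_v\rho}=\inner{A,\nabla_v\ln\rho}_\rho.
\end{equation}
In particular, $J_\rho$ is the Gram matrix of the skew--adjoint elements $\nabla_v\ln\rho$.

\begin{lemma}\label{lemma:fisher}
Let $\rho=\rho_1\cdots\rho_m$ with invertible even $\rho_i\in\Q(V_i)$. Let $K\colon V\to W$ be a contraction, $\varepsilon\in(0,1)$ and $\sigma\doteq(1-\varepsilon)\Gamma(K)\rho+\varepsilon$. Let $G$ be the gradient of $D(\sigma)$ with respect to $K$. Then:
\begin{enumerate}
\item[(a)] $J_\sigma=GK^\T$.
\item[(b)] $J_\rho=\bigoplus_iJ_{\rho_i}$. For $v,v'\in V_i$, replace $\rho_i$ by $\Gamma(1+t\,vv'^\T)\rho_i$, which is an even density for small $t$. At $t=0$ the derivatives of $D(\rho_i)$ and $D(\sigma)$ are $\inner{v,J_\rho v'}$ and $\inner{Kv,Gv'}$.
\item[(c)] $\inner{w,J_\sigma w}-2\inner{w,Gv}+\inner{v,J_\rho v}\geq0$ for all $v\in V$ and $w\in W$.
\end{enumerate}
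\end{lemma}

\begin{proof}
The second identity of \eqref{eq:inter} gives $\inner{w,Gv}=(1-\varepsilon)\inner{\nabla_w\ln\sigma,\Gamma(K)\nabla_v\rho}$. The first one then gives (a).

For $v\in V_i$, the element $\nabla_v\ln\rho=\nabla_v\ln\rho_i$ is odd in the generators of $V_i$. For $v'\perp V_i$, the element $\nabla_{v'}\rho$ is even in them. So the off--diagonal blocks of $J_\rho$ vanish, and the diagonal ones are $J_{\rho_i}$ since the trace factorizes. The derivative of $D(\rho_i)$ follows from \eqref{eq:inter}. For $\sigma$, the variation amounts to replacing $K$ by $K(1+t\,vv'^\T)$. This proves (b).

Finally let $\Phi\doteq(1-\varepsilon)\Gamma(K)+\varepsilon\tr$ and $Y\doteq\nabla_w\ln\sigma$. By \eqref{eq:gram}, $\inner{\Phi^*Y,\nabla_v\ln\rho}_\rho=\inner{w,Gv}$. By (A1), $\|\Phi^*Y\|_\rho^2\leq\inner{w,J_\sigma w}$. Expanding $\|\Phi^*Y-\nabla_v\ln\rho\|_\rho^2\geq0$ gives (c).
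\end{proof}

\subsection{Dissipation of even states}

\begin{lemma}[Entropy dissipation]\label{lemma:lsi}
Every invertible even density satisfies $\Tr J_\rho\geq4D(\rho)$.
\end{lemma}

The proof occupies the rest of this section. From now on $V=\R^N$, and $i,j$ label generators. We write $\rho=\Psi^3$ and use the cubic form
$$
\F(\Psi)\doteq\tr(\Psi^2\Nc\Psi).
$$
Let $P_a$ be the spectral projections of an even $\Psi\geq0$. By \eqref{eq:Nj},
$$
\tr\big(f(\Psi)\Nc g(\Psi)\big)=\tfrac14\sum_{j,a,b}\tr(P_aR_jP_bR_j)\,(f(a)-f(b))(g(a)-g(b)),
$$
and the weights are nonnegative. Integrals over a positive interval satisfy $(\int y^{1/2})^2\leq\int y\int1\leq\int y^2\int y^{-1}$. This gives the usual Stroock--Varopoulos comparisons. Together with (A2), for invertible $\rho$,
\begin{equation}\label{eq:SV}
\tfrac49D(\rho)\leq\tfrac89\inner{\rho^{1/2},\Nc\rho^{1/2}}\leq\F(\Psi)\leq\tfrac29\Tr J_\rho.
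\end{equation}
It suffices to prove $\F(\Psi)\geq\frac89D(\Psi^3)$. Fix $0<\kappa<\frac89$. A \emph{minimizer} will mean an even $\Psi\geq0$ which minimizes $\F(\Psi)-\kappa D(\Psi^3)$ subject to $\tr\Psi^3=1$.

We test minimizers in the even self--adjoint directions $\Nc\Psi$ and
$$
\Xi_{ij}\doteq\ii\nabla_i\nabla_j\Psi=\ii R_iR_j\,\Nc_i\Nc_j\Psi,\qquad i\neq j.
$$
For a smooth function $\Phi$ of $\Psi>0$, put $\Lc\doteq\sum_{i,j}\Lc_{ij}$, where
\begin{align*}
\Lc_{ij}\Phi&\doteq2\Phi''(\Xi_{ij},\Xi_{ij})+\Phi''(\Nc_i\Psi,\Nc_j\Psi)-3\Phi'(\Nc_i\Nc_j\Psi)\qquad(i\neq j),\\
\Lc_{ii}\Phi&\doteq\Phi''(\Nc_i\Psi,\Nc_i\Psi)-\Phi'(\Nc_i\Psi).
\end{align*}
The three quantities which will matter are
$$
\Ac_{ij}\doteq\tr(\Psi\,\Xi_{ij}^2),\qquad\Bc_{ij}\doteq\tfrac12\tr\big(\Psi\{\Nc_i\Psi,\Nc_j\Psi\}\big),\qquad\Ec_{ij}\doteq\tfrac13\Lc_{ij}\tr(\Psi^3\ln\Psi).
$$

\begin{lemma}[Algebraic identities]\label{lemma:alg}
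Let $\Psi>0$ be even, and put $u_i\doteq(\Psi+s)^{-1}[R_i,\Psi]$ for $s>0$. Then $\Lc_{ij}\tr\Psi^3=0$, $\Ec_{ii}\geq0$, and
\begin{align}
\Ec_{ij}&=\frac18\int_0^\infty\big(2\tr(u_i^2u_j^2)-\tr(u_iu_ju_iu_j)\big)s^2\dd s,\label{eq:E}\\
\Lc\F&=-16\sum_{i\neq j}\Ac_{ij}.\label{eq:LF}
\end{align}
\end{lemma}

\begin{proof}
Let $Y\doteq\Psi+s$ and $\Phi\doteq-\tr\ln Y$. Then $\Phi'(A)=-\tr(Y^{-1}A)$ and $\Phi''(A,B)=\tr(Y^{-1}AY^{-1}B)$. For $i\neq j$ write $x=R_i$, $y=R_j$, $\tilde x=Y^{-1}xY$ and $\tilde y=Y^{-1}yY$. Both $(x,y)$ and $(\tilde x,\tilde y)$ are pairs of anticommuting involutions, and
$$
u_i=\tilde x-x,\qquad2Y^{-1}\Nc_i\Psi=1-\tilde xx,\qquad4Y^{-1}\Xi_{ij}=\ii(\tilde x\tilde y-\tilde xy+\tilde yx+xy).
$$
Put $t_1=\tr(\tilde xx+\tilde yy)$, $t_2=\tr(\tilde x\tilde yyx)$, $t_3=\tr(\tilde xx\tilde yy)$, $t_4=\tr(\tilde xy\tilde yx)$ and $t_5=\tr((\tilde xy)^2+(\tilde yx)^2)$. Expanding, we find
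\begin{align*}
16\,\Phi''(\Xi_{ij},\Xi_{ij})&=2-4t_1+2t_2+2t_4-t_5,&\tr(u_i^2u_j^2)&=4-4t_1+2t_2+t_3+t_4,\\
4\,\Phi''(\Nc_i\Psi,\Nc_j\Psi)&=1-t_1+t_3,&\tr(u_iu_ju_iu_j)&=-2+4t_1-4t_2+t_5,\\
-4\,\Phi'(\Nc_i\Nc_j\Psi)&=1-t_1+t_2.
\end{align*}
Hence $8\Lc_{ij}\Phi=2\tr(u_i^2u_j^2)-\tr(u_iu_ju_iu_j)$. This also holds for $i=j$, where both sides equal $6-8\tr(\tilde xx)+2\tr((\tilde xx)^2)$. In that case it is nonnegative, since $u_i$ is similar to a skew--adjoint element.

The right side is $O(s^{-4})$ as $s\to\infty$. Expanding $\Phi$ in $1/s$ shows that $\Lc_{ij}$ annihilates $\tr\Psi$, $\tr\Psi^2$ and $\tr\Psi^3$. Now $\Lc_{ij}\tr g(\Psi)$ is linear in $g'$, and
$$
a^2\ln a=\int_0^\infty\Big(\frac{a^2}{1+s}-a+s-\frac{s^2}{a+s}\Big)\dd s.
$$
This gives \eqref{eq:E} and $\Ec_{ii}\geq0$.

For \eqref{eq:LF}, expand $\tr\Psi^3$ in triples of monomials $R_{S_1},R_{S_2},R_{S_3}$. A triple contributes only if each index lies in none or two of the sets. Let $m_1\doteq|S_2\cap S_3|$, define $m_2,m_3$ cyclically, and let $M\doteq m_1+m_2+m_3$. Then $|S_r|=M-m_r$. Denote by $[\![p]\!]$ this expansion with each term multiplied by $p(m_1,m_2,m_3)$. It is invariant under cyclic permutations, so $\F=[\![\phi(M)]\!]$ with $\phi(M)=2M/3$.

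Applying $\ii\nabla_i\nabla_j$ to the last two factors keeps the terms with $i,j\in S_2\cap S_3$. It leaves their product unchanged and lowers $M$ by two. The first--order part of $\Lc$ is $-\Phi'((3\Nc^2-2\Nc)\Psi)$. Therefore
$$
\Lc\F=\big[\!\big[12m_1(m_1-1)\phi(M-2)+\big(6|S_2||S_3|-9|S_1|^2+6|S_1|\big)\phi(M)\big]\!\big].
$$
The cyclic average of $12m_1(m_1-1)+6|S_2||S_3|-9|S_1|^2+6|S_1|$ is zero. Hence $\Lc\F=-16[\![m_1(m_1-1)]\!]$, which is \eqref{eq:LF}.
\end{proof}

\begin{lemma}[Second variation]\label{lemma:second}
Every minimizer is invertible and satisfies
$$
\sum_{i\neq j}\Big(\Ec_{ij}+\frac{16}{9\kappa}\Ac_{ij}-\Bc_{ij}\Big)\leq3N,\qquad\sum_{i\neq j}\Bc_{ij}\geq\F(\Psi)^2-N.
$$
\end{lemma}

\begin{proof}
Let $\gamma$ be the minimum value. By homogeneity,
$$
\Phi(\Psi)\doteq\F(\Psi)-\kappa\big(\tr(\Psi^3\ln\Psi^3)-\tr\Psi^3\ln\tr\Psi^3\big)-\gamma\tr\Psi^3
$$
is nonnegative on all even $\Psi\geq0$, and it vanishes at the minimizer. Let $P_0$ project onto the kernel of the minimizer. Then $\Phi(\Psi+tP_0)=-\frac t2\sum_j\tr(\Psi^2R_jP_0R_j)+O(t^2)$. So each $R_j$ preserves the kernel, and $\Nc P_0=0$ by \eqref{eq:Nj}. Thus $P_0$ is a scalar, and $P_0=0$.

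It follows that $\Phi'=0$ and $\Phi''\geq0$, so $\Lc\Phi\geq0$. By Lemma \ref{lemma:alg} this reads
$$
\sum_{i,j}\Ec_{ij}+\frac{16}{9\kappa}\sum_{i\neq j}\Ac_{ij}\leq\F(\Psi)^2+2\sum_{i\neq j}\big(\tr(\Psi^2\Xi_{ij})\big)^2.
$$
By H\"older's inequality, the real bilinear form $\tr(\Psi^2\,\ii\nabla_v\nabla_w\Psi)$ has norm at most one. So the last sum is at most $N$. By the Cauchy--Schwarz inequality, $\F(\Psi)^2\leq\tr(\Psi(\Nc\Psi)^2)=\sum_{i,j}\Bc_{ij}$. Finally $\Bc_{ii}\leq1$ and $\Ec_{ii}\geq0$.
\end{proof}

For $\theta,\theta'\in[0,1)$, let $\Psi_{\theta\theta'}$ be the positive multiple of $(1+\theta\,\ii R_1R_2)(1+\theta'\ii R_3R_4)$ with $\tr\Psi_{\theta\theta'}^3=1$.

\begin{lemma}[Two Gaussian modes]\label{lemma:two}
At $\Psi_{\theta\theta'}$ we have $\Ac_{13}=\frac14\Bc_{13}$ and $\Ec_{13}\geq\frac12\Bc_{13}$.
\end{lemma}

\begin{proof}
All three quantities are homogeneous of degree three, so we omit the normalization. By continuity, assume that $y\doteq\theta^2$ and $y'\doteq\theta'^2$ are distinct and nonzero. The element $\Xi_{13}$ is $\theta\theta'$ times a unitary which flips both occupation numbers. Thus $\Ac_{13}=yy'$, and directly $\Bc_{13}=4yy'$.

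Define $A,B$ by $(1\pm\theta)^r=A\pm B$, and likewise $A',B'$. For $\Phi\doteq\tr\Psi^{r+1}/(r+1)$,
\begin{gather*}
\Phi''(\Xi_{13},\Xi_{13})=\frac{yy'}2\sum_\pm\frac{BA'\pm AB'}{\theta\pm\theta'},\\
\Phi''(\Nc_1\Psi,\Nc_3\Psi)=r\theta\theta'BB',\qquad\Phi'(\Nc_1\Nc_3\Psi)=\theta\theta'BB'.
\end{gather*}
Let $\mathsf s(g)\doteq(yg(y')-y'g(y))/(y-y')$ be the value at $0$ of the secant of $g$ through $y$ and $y'$. Put $g_r(y)\doteq\theta A/B=\theta\coth(r\operatorname{artanh}\theta)$. Then
$$
\Lc_{13}\Phi=\theta\theta'BB'\,\big(2\mathsf s(g_r)+r-3\big).
$$
At $r=2$ we have $B=2\theta$ and $g_2=(1+y)/2$, and the bracket vanishes. Also $\partial_rg_r=-\psi/4$ there, where
$$
\psi(y)\doteq(1-y)^2\sum_{k\geq0}\frac{y^k}{2k+1}.
$$
Differentiating at $r=2$ gives $\Ec_{13}=4yy'\big(1-\frac12\mathsf s(\psi)\big)$. The coefficients of $\psi$ of order at least two are second differences of the convex sequence $1/(2k+1)$. So $\psi$ is convex on $[0,1)$, and $\mathsf s(\psi)\leq\psi(0)=1$.
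\end{proof}

The next lemma says that two random generators see a large minimizer as a mixture of these Gaussian states. We write $\av$ for the average over ordered pairs $i\neq j$.

\begin{lemma}[Local structure of minimizers]\label{lemma:local}
Let $\Psi_N\in\Q(\R^N)$ be minimizers, with $N\to\infty$. There are a subsequence and a probability measure $\mathfrak m$ on $[0,1)^2$ such that
$$
\av\,\mathcal T_{ij}(\Psi_N)\longrightarrow\int\mathcal T_{13}(\Psi_{\theta\theta'})\,\mathfrak m(\dd\theta,\dd\theta'),\qquad\mathcal T\in\{\Ac,\Bc,\Ec\}.
$$
\end{lemma}

\begin{proof}
In steps i--iv, $P_a$ are the spectral projections of $\rho=\Psi_N^3$. Constants $C$ do not depend on $N,i,j$. Put $|A|_\rho^2\doteq\tr(\rho A^*A)$, $A(t)\doteq\rho^{\ii t}A\rho^{-\ii t}$ and
$$
f(\omega)A\doteq\sum_{a,b}f(\ln(b/a))P_bAP_a,\qquad\nu_j\doteq\sum_{a,b}a\tr(P_aR_jP_bR_j)\,\delta_{\ln(b/a)}.
$$
Then $\nu_j$ is a probability measure, $\nu_j(-\dd\omega)=\e^\omega\nu_j(\dd\omega)$, and $|f(\omega)R_j|_\rho^2=\int|f|^2\dd\nu_j$. If $f(\omega)=\int\check f(t)\e^{\ii t\omega}\dd t$, then $f(\omega)A=\int\check f(t)A(t)\dd t$.

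\emph{i. The measures $\nu_j$ are tight.} Following \cite{PW}, for $s>0$ define
$$
Q_{j,s}(\rho)\doteq\min_Y\ell(\rho,Y),\qquad\ell(\rho,Y)\doteq\tr(\rho Y^*Y)+s\tr\big(\rho(R_j-Y)(R_j-Y)^*\big).
$$
Minimizing each block $P_bYP_a$ separately, we find the minimizer $Y_{j,s}=\chi(\omega+\ln s)R_j$, where $\chi(x)\doteq\e^x/(1+\e^x)$, and
$$
Q_{j,s}(\rho)=\sum_{a,b}\frac{sab}{a+sb}\tr(P_aR_jP_bR_j)=s\int\frac{\e^\omega}{\e^\omega+s}\dd\nu_j\leq s-\frac s2\,\nu_j(\omega\leq\ln s).
$$
Let $\dd\mu$ be the multiple of $s^{-5/3}\dd s$ for which $\int\frac{sab}{a+sb}\dd\mu=a^{1/3}b^{2/3}$. Then $2\F(\rho^{1/3})=N-\sum_j\int Q_{j,s}(\rho)\dd\mu$.

Fix $i$, and put $\rho'\doteq R_i\rho R_i$ and $\rho_\varepsilon\doteq(1-\varepsilon)\rho+\varepsilon\rho'$ for $0<\varepsilon\leq\frac12$. Minimality and the entropy bound for mixtures give
\begin{equation}\label{eq:flip}
\sum_j\int\big(Q_{j,s}(\rho_\varepsilon)-Q_{j,s}(\rho)\big)\dd\mu(s)\leq2\kappa\big(D(\rho)-D(\rho_\varepsilon)\big)\leq2h(\varepsilon).
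\end{equation}
Every integrand is nonnegative, because $Q_{j,s}$ is concave and $Q_{j,s}(\rho')=Q_{j,s}(\rho)$.

Consider $j=i$. With $\tau\doteq R_i\rho_\varepsilon R_i$ we have $\rho_\varepsilon\geq\varepsilon\tau$. Write $Y=R_iY'$ and $z=\tr(\tau Y')$. Then $\ell(\rho_\varepsilon,Y)\geq\varepsilon|z|^2+s|1-z|^2$, so $Q_{i,s}(\rho_\varepsilon)\geq s-s^2/\varepsilon$. Keeping only $j=i$ and $s\in[s_0,2s_0]$ in \eqref{eq:flip}, we get
$$
\nu_i(\omega\leq\ln s_0)\leq4s_0/\varepsilon+Cs_0^{-1/3}h(\varepsilon).
$$
Take $\varepsilon=s_0^{2/3}$ for small $s_0$. The upper tail is controlled by $\int\e^\omega\dd\nu_i=1$. Thus
\begin{equation}\label{eq:tight}
\nu_i(|\omega|\geq x)\leq C\e^{-x/4}.
\end{equation}

We record two consequences. First, $|R_i(t)-R_i(t')|_\rho\leq C|t-t'|$. Second, for each $\eta>0$ there is $C_\eta$ such that, for all $A$ and $t$,
\begin{equation}\label{eq:right}
|AR_i(t)|_\rho\leq C_\eta|A|_\rho+\eta\|A\|.
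\end{equation}
Indeed, by \eqref{eq:tight} one $f\in C_c^\infty(\R)$ gives $|R_i(t)-f(\omega)R_i(t)|_\rho\leq\eta$ for all $N,i,t$. Moreover $(f(\omega)R_i(t))\rho^{1/2}=\rho^{1/2}B$ with $B=\e^{-\omega/2}f(\omega)R_i(t)$, and $\|B\|\leq C_\eta$ by Fourier inversion.

\emph{ii. Different generators asymptotically anticommute at all times.} For $j\neq i$, the derivative of $Q_{j,s}(\rho_\varepsilon)$ at $\varepsilon=0$ is
$$
\ell(\rho',Y_{j,s})-\ell(\rho,Y_{j,s})=\ell(\rho,-R_iY_{j,s}R_i)-\ell(\rho,Y_{j,s})\geq|\{R_i,Y_{j,s}\}|_\rho^2.
$$
The last step holds because $\ell(\rho,\cdot)$ is quadratic and minimal at $Y_{j,s}$. Divide the first inequality of \eqref{eq:flip} by $\varepsilon$. Fatou's lemma and \eqref{eq:tight} give
\begin{equation}\label{eq:anti}
\sum_{j\neq i}\int|\{R_i,Y_{j,s}\}|_\rho^2\,\dd\mu(s)\leq-2\kappa\int\omega\,\dd\nu_i\leq C.
\end{equation}
Let $g\in C_c^\infty(\R)$ and $f\doteq\chi*g'=\chi'*g$. Then $f(\omega)R_j=\int g'(-\ln s)Y_{j,s}\,\dd s/s$. By \eqref{eq:anti},
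\begin{equation}\label{eq:smear}
\av\Big|\int\check f(t)\{R_i,R_j(t)\}\dd t\Big|_\rho^2\longrightarrow0.
\end{equation}
The Fourier transform of $\chi'$ is the integrable, nowhere vanishing function $\pi t/\sinh\pi t$. Hence a bounded function which annihilates all these $\check f$ is zero, and they are dense in $L^1(\R)$. So \eqref{eq:smear} holds for every $\check f\in L^1(\R)$. By step i, the anticommutator is continuous in $t$ for $|\cdot|_\rho$, uniformly in $N,i,j$. Since $|A(t)|_\rho=|A|_\rho$, we conclude that
\begin{equation}\label{eq:anti2}
\av\,|\{R_i(t),R_j(t')\}|_\rho^2\longrightarrow0\qquad\text{for all }t,t'\in\R.
\end{equation}

\emph{iii. The limiting correlations.} Consider words $A$ of length four in the letters $x(t)\doteq R_i(t)$ and $y(t)\doteq R_j(t)$. By step i, the functions $\av\tr(\rho A)$ are bounded and equicontinuous in the times. Pass to a subsequence along which they converge locally uniformly, and call the limits $\inner A$. By \eqref{eq:right} and \eqref{eq:anti2}, the letters $x(t)$ and $y(t')$ anticommute inside $\inner\cdot$.

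The KMS condition also passes to the limit. That is, $u\mapsto\inner{A(u)B}$ extends to a bounded continuous function on $0\leq\operatorname{Im}u\leq1$, analytic inside, with value $\inner{BA(u)}$ at $u+\ii$. For finite $N$ the extension is bounded by one, by H\"older's inequality, and the limit is taken in the Poisson formula for the strip.

Apply this first to $A=x(t_1)x(t_2)$ and $B=y(t_3)y(t_4)$. The two boundary values agree, so the function extends periodically to a bounded entire function. It is therefore constant. Hence, for a continuous function $\Pi$,
$$
\inner{x(t_1)x(t_2)y(t_3)y(t_4)}=\Pi(t_1-t_2,t_3-t_4).
$$
The left side also equals $\inner{(x(t_1)y(t_3))^*x(t_2)y(t_4)}$, so $\Pi$ is positive definite. By Bochner's theorem, $\Pi(t,t')=\int\e^{-\ii t\omega-\ii t'\omega'}\pi(\dd\omega,\dd\omega')$ for a probability measure $\pi$.

Next take $A=x(0)$ and $B=x(0)y(t')y(0)$. The boundary values are $\Pi(u,t')$ and $\Pi(-u,t')$. Integrating against Fourier transforms of $C_c^\infty$ functions and shifting the contour gives $\pi(-\dd\omega,\dd\omega')=\e^\omega\pi(\dd\omega,\dd\omega')$. The same relation holds in $\omega'$.

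These two relations determine the law of the signs given $(|\omega|,|\omega'|)$. It is the product of the measures $\nu_1$ and $\nu_3$ of $\Psi_{\theta\theta'}^3$, where $|\omega|=6\operatorname{artanh}\theta$ and $|\omega'|=6\operatorname{artanh}\theta'$. Let $\mathfrak m$ be the law of $(\theta,\theta')$. In the state $\Psi_{\theta\theta'}^3$ the elements $R_1(t)$ and $R_3(t')$ anticommute exactly. So, for every word with two letters of each kind, $\inner A$ is the $\mathfrak m$--average of its value in $\Psi_{\theta\theta'}^3$ with $(i,j)=(1,3)$.

\emph{iv. Complex powers.} Let $w_1,\dots,w_4$ be an arrangement of $R_i,R_i,R_j,R_j$, and put
$$
T(z)\doteq\tr(\rho^{z_1}w_1\rho^{z_2}w_2\rho^{z_3}w_3\rho^{z_4}w_4),\qquad\sum_rz_r=1,\quad\operatorname{Re}z_r\geq0.
$$
By H\"older's inequality, $|T|\leq1$. Consider the points $p$ of the simplex such that $\av T(z)$ converges to its Gaussian $\mathfrak m$--average whenever $\operatorname{Re}z=p$. By step iii they include the vertices. They form a convex set, by the Poisson formula on the strip joining two such points and dominated convergence. So the convergence holds for all $z$.

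It remains to write $\Ac_{ij}$, $\Bc_{ij}$ and $\Ec_{ij}$ as integrals of such functions $T(z)$ against finite complex measures which do not depend on $N$ or $\Psi$. For $\Ac_{ij}$ and $\Bc_{ij}$ finite sums suffice, since $2\Nc_i\Psi=R_i[R_i,\Psi]$. In \eqref{eq:E}, insert spectral projections of $\Psi$ with eigenvalues $a_1,\dots,a_4$. Both traces acquire the kernel
$$
(a_2-a_1)(a_3-a_2)(a_4-a_3)(a_1-a_4)\int_0^\infty\frac{s^2\,\dd s}{\prod_r(a_r+s)}.
$$
In each monomial of the prefactor, $k\leq2$ variables have exponent two, $k$ have exponent zero, and the others have exponent one. Put $\beta_r\doteq a_r/(a_r+s)$. For the exponents $0,1,2$, the corresponding factors are $(1-\beta_r)/s$, $\beta_r$ and $a_r\beta_r$. So the kernel is a signed finite sum of products of $k$ variables with integrals
$$
\int_0^\infty s^{3-k}\prod_{r\in S}\beta_r\,\frac{\dd s}s=\prod_{r\in S}a_r^\zeta\int_\R\prod_{r\in S}\xi(\ln a_r-x)\,\dd x.
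$$
Here $|S|\geq4-k$, $\zeta\doteq(3-k)/|S|\in(0,1)$, and $\xi(x)\doteq\e^{-\zeta x}\chi(x)$ is a Schwartz function. By Fourier inversion, the last integral is a superposition of the functions $\prod_ra_r^{\ii t_r}$, $\sum_rt_r=0$, with an integrable density. All exponents have nonnegative real part and sum to three. This is the required representation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:lsi}]
Suppose that $\F(\Psi)<\kappa D(\Psi^3)$ for some even density $\Psi^3$ on $N_0$ generators. Both sides add over independent copies. So there is $c_0>0$ such that the minimum of $\F-\kappa D$ is at most $-c_0N$ for all multiples $N$ of $N_0$. The minimizers $\Psi_N$ then have $\kappa D(\Psi_N^3)\geq c_0N$. By \eqref{eq:SV}, $\F(\Psi_N)\geq c_1N$ for some $c_1>0$.

Take limits along the subsequence of Lemma \ref{lemma:local}. Lemma \ref{lemma:second} gives $\lim\av\Bc_{ij}\geq c_1^2$. Combining Lemmata \ref{lemma:second}, \ref{lemma:two} and \ref{lemma:local},
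$$
0\geq\lim\av\Big(\Ec_{ij}+\frac{16}{9\kappa}\Ac_{ij}-\Bc_{ij}\Big)\geq\Big(\frac4{9\kappa}-\frac12\Big)\lim\av\Bc_{ij}>0,
$$
since $\kappa<\frac89$. This is a contradiction. Letting $\kappa\to\frac89$ gives $\F(\Psi)\geq\frac89D(\Psi^3)$, and \eqref{eq:SV} completes the proof.
\end{proof}

\appendix
\section{Published results used in the proofs}\label{app}

\begin{enumerate}
\item[(A1)] \emph{Monotone form of Lieb's concavity theorem} \cite{Uh}. Let $\Phi$ be a completely positive, trace--preserving map between finite--dimensional $C^*$--algebras, and let $\rho$ and $\sigma=\Phi\rho$ be invertible densities. For all $Y$ and $t\in[0,1]$,
$$
\tr\big((\Phi^*Y)^*\rho^t(\Phi^*Y)\rho^{1-t}\big)\leq\tr(Y^*\sigma^tY\sigma^{1-t}).
$$
\item[(A2)] \emph{Fermionic logarithmic Sobolev inequality} \cite{CL93}. Every density $\rho\in\Q(V)$ satisfies $D(\rho)\leq2\inner{\rho^{1/2},\Nc\rho^{1/2}}$.
\item[(A3)] \emph{Perron--Frobenius theorem for cones} \cite{Va}. Consider a closed, pointed convex cone with nonempty interior in a finite--dimensional real space. If a linear map sends every nonzero element of the cone into its interior, then its spectral radius is a simple eigenvalue, with an eigenvector in the interior. We apply this to tuples of positive semidefinite matrices.
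\end{enumerate}

\end{document}
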